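# LOST, BUT NOT FOREVER: WITH TWO LEARNING RATES, RECOVERY FROM LOCK-IN CAN TAKE A TOWER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When skills grow with practice and every lineup must stay close to the strongest one, a player can be shut out of a position. How long must a coach plan ahead to tell whether this is permanent? We study the question for durable skills, unequal starting skills and positive rational learning rates, and find that the answer depends on arithmetic. Take any two rates $\eta_1,\eta_2$ for which $\ln(1-\eta_1)/\ln(1-\eta_2)$ is irrational. We construct teams of $n$ players in which a position can be recovered, but only after a number of rounds that is a tower of twos of height at least $n/3-O(1)$. One seventeen-player team needs more than $2^{10^{10}}$ rounds. For a fixed finite set of rates in which all such ratios are rational, the longest finite recovery is at most exponential in a polynomial of the input size, and exponential delays already occur with one rate. Deciding whether a single position can be recovered is NP-hard for every common rational rate, with no deadline. The long delays need a finely tuned tolerance: raising it by $\gamma$ shortens any recovery to $O(n^2\log(2/\gamma))$ rounds at fixed rates.

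## 1 INTRODUCTION

A team that assigns people to positions also decides who gets practice. *Practice Makes Permanent* (Anonymous, 2026; hereafter PMP) studies this feedback under a performance floor: each lineup must be worth at least a fraction $1-\varepsilon$ of the best lineup available that day. Its central object is a player's *option set*, the desired positions in which some acceptable schedule can qualify the player within $H$ rounds. A position is *permanently lost* when no finite $H$ suffices.

For equal players with one learning rate under greedy play, PMP finds the exact threshold for permanent loss. Its general-purpose tools all use a horizon. The algorithm for a fixed team size takes a deadline written in unary, and the experiments look 20 rounds ahead. For pair-specific rates, PMP notes that several moves may succeed where a direct swap fails, and it leaves one half of its threshold theorem open.

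How many moves can be needed? There is a reason to expect few. Durable skills only rise, and they approach mastery geometrically, so each further practice soon changes almost nothing.

This expectation is wrong. Consider a team of seventeen in which each practice closes either one half or two thirds of the gap to mastery, depending on the player and position. The coach tolerates a decline of $1/34$. One player, Cleo, wants a position in which her skill is $1/2$. For the starting skills of Section 3, the coach can eventually give her that position and train her to any bar below mastery. Yet every acceptable schedule keeps her out of it for more than $2^{10^{10}}$ rounds.

The floor can require two tiny skill gaps to be almost equal. When the gaps shrink by factors $1/2$ and $1/3$, the coach must find a power of 2 close to a power of 3. Our construction makes the time spent meeting one such requirement determine the number of digits required by the next.

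We prove four things, all for durable skills.

- **A tower lower bound.** Any two rational rates with an irrational ratio of logarithms allow finite recovery times of tower size (Theorem 1). Any two of PMP's experimental rates $.05,.10,.15$ qualify.
- **A dichotomy.** For every other finite set of rational rates, the worst finite recovery time is exponential (Theorem 2, Proposition 1). For those rates, permanent loss is decidable in polynomial time once team size and tolerance are fixed.
- **Hardness for one pair.** Recovering a single position is NP-hard with one common rational rate and no deadline (Theorem 3). PMP's reduction uses many target pairs, a deadline and learning rates equal to zero.
- **The role of ties.** A little extra tolerance removes the long delays (Proposition 2). The open half of PMP's threshold theorem holds strictly above the threshold and can fail exactly on it (Proposition 3).

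**Relation to prior work.** The model is PMP's, and we know of no earlier bounds on its worst-case recovery time. The closest mathematical work is Karimov et al. (2025), who combine the theorems of Baker and Kronecker to decide systems of linear inequalities in powers of two bases. We use the same two theorems: Kronecker's shows that recovery is possible, and Baker's shows that it is slow. Tower-size solutions are familiar when the constraint $y=2^x$ is available (Chistikov et al., 2024). The team model has no such primitive, and our contribution is to obtain this growth from the floor alone. Appendix A credits the other ingredients.

## 2 MODEL: RECOVERY UNDER A RISING FLOOR

There are $n\ge2$ players and $n$ positions. In rounds $t=0,1,\dots$ the planner fields a *lineup*, which is a perfect matching. Each player–position pair $e$ has a skill $s_e(t)\in[0,1]$ and a learning rate $\eta_e\in(0,1)$. Playing $e$ multiplies its *gap* $g_e=1-s_e$ by $1-\eta_e$. Unplayed pairs do not change.

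The value $P(M,t)$ of a lineup is the sum of its skills, and $P^*(t)$ is the largest value. A lineup is *feasible* at tolerance $\varepsilon\in(0,1)$ if $P(M,t)\ge(1-\varepsilon)P^*(t)$. In terms of the total gaps $G=n-P$ and $G^*=n-P^*$, this reads

$$G(M,t)\ \le\ \varepsilon n+(1-\varepsilon)\,G^*(t).\tag{1}$$

In particular, a lineup with total gap at most $\varepsilon n$ is always feasible. A schedule is feasible if each of its lineups is feasible when played.

**Definition 1** (Recovery time). *An instance consists of initial skills, rates, a tolerance and one target pair. Its recovery time $R$ is the earliest round in which a feasible schedule can field the target, with $R=\infty$ if none can. For rational data, the size $\ell$ of the instance is the total bit length of its initial skills and its tolerance.*

We write $R_\varepsilon$ when the tolerance varies. It is nonincreasing in $\varepsilon$. Rates come from a fixed finite set, on which hidden constants may depend.

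**Lemma 1** (Repetition; PMP, Appendix B.3). *A feasible lineup that is played is feasible again in the next round.*

So a pair that can be fielded once can be trained to any qualification bar $\theta<1$. For a desired pair that starts below $\theta$, permanent loss therefore means exactly $R=\infty$, and the pair is missing from the option set at every horizon $H\le R$. The targets in Theorems 1 and 3 and Proposition 1 start at skill at most $5/8$, below PMP's bar of $.70$.

Our examples are easiest to describe as networks. Take a simple acyclic digraph on $n+1$ vertices with a source $\sigma$ and a sink $\tau$. Give each arc a length in $[0,1]$ and a rate. The *team of the network* has a player for each vertex other than $\tau$ and a position for each vertex other than $\sigma$. The initial gap of the pair $(v,w)$ is

- the length of the arc $v\to w$, if that arc exists;
- $0$, if $v=w$;
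- $1$, otherwise.

Pairs that are not arcs get any allowed rate. A *route* is a path from $\sigma$ to $\tau$. It defines the lineup that follows its arcs and matches every other vertex to itself.

**Lemma 2** (Lineups are routes). *Suppose $\varepsilon n$ plus the initial length of a shortest route is less than 1. Along every feasible schedule, all feasible lineups are routes, and $G^*$ is the current length of a shortest route.*

The planner thus chooses a route $X$ whose length satisfies $|X|\le\varepsilon n+(1-\varepsilon)G^*$, and the arcs on that route shrink.

**Definition 2** (Commensurable rates). *A set of rates is commensurable if $\ln(1-\eta)/\ln(1-\eta')$ is rational for all $\eta,\eta'$ in the set.*

The rates $1/2$ and $3/4$ are commensurable. No two of $.05,.10,.15$ are, by unique factorization of $19/20$, $9/10$ and $17/20$.

## 3 WHEN TWO LEARNING RATES DELAY RECOVERY

Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$, and put $\operatorname{tow}(j)=\exp_j(1)$.

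**Theorem 1** (Tower-length recovery). *Let $\eta_1,\eta_2\in(0,1)$ be rational and not commensurable. There are constants $c>0$ and $m_0$ with the following property. For all integers $m\ge2$ and $b\ge0$, there is an instance with $n=3m+2$ players, tolerance $1/(2n)$, only these two rates, and size $O(n^2+b)$, whose recovery time is finite and satisfies*

*(a) $R\ge\operatorname{tow}(m-m_0)$ if $m>m_0$;*

*(b) $R\ge\exp_{m-1}(cb)$ if $b\ge m_0$.*

Part (a) lets the team grow. Part (b) fixes the team and lets the precision of one starting skill grow; every three extra players add one exponential. Suppose one tries to decide permanent loss by giving PMP's fixed-team algorithm a large enough deadline. By (b), that deadline must be exponential in the input size at eight players, doubly exponential at eleven, and so on.

**The ladder.** Put $p=1-\eta_1$, $q=1-\eta_2$, $\varepsilon=1/(2n)$ and $\alpha=(1-\varepsilon)/2$. The vertices are $\sigma=w_0$, $\tau$, $o$, and $u_j,v_j,w_j$ for $1\le j\le m$.

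| Arc | Initial length | Factor per play |
|---|---|---|
| $w_{j-1}\to u_j$ | $\alpha/4$ | $p$ |
| $u_j\to o$ | $(1-\alpha)/4$ | $p$ |
| $o\to\tau$ (the shared *outlet*) | $p^b/8$ | $p$ |
| $u_j\to w_j$ (*bridge* $j$) | $1/2$ | $p$ |
| $w_j\to v_j$ | $0$ | $p$ |
| $\sigma\to v_j$ | $(1-\alpha)/16$ | $q$ |
| $v_j\to\tau$ | $\alpha/16$ | $q$ |

The target is bridge $m$. Call the path $w_0,u_1,w_1,\dots,u_m,w_m$ the *spine*. There are exactly $3m$ routes:

- $X_j$ follows the spine to $u_j$ and leaves through the outlet;
- $Y_j$ is $\sigma,v_j,\tau$;
- $Z_j$ follows the spine across bridge $j$ and ends with $w_j,v_j,\tau$.

**Why the ladder is slow.** An unplayed bridge uses up the whole allowance $\varepsilon n=1/2$. Crossing bridge $j$ is then possible only when the private parts of $X_j$ and $Y_j$ have nearly equal lengths. The permitted mismatch is at most twice the length of the outlet, and every earlier play of any $X_i$ has shortened the outlet.

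To state this precisely, let $k_j$ and $k'_j$ count the plays of $X_j$ and $Y_j$ before bridge $j$ is first crossed. Put $K_j=b+k_1+\dots+k_j$, with $K_0=b$.

**Lemma 3** (Each crossing needs more digits). *In every feasible schedule that crosses bridge $j$,*

$$0\ \le\ \frac{q^{k'_j}}{4\,p^{k_j}}-1\ \le\ p^{K_{j-1}},\tag{2}$$

*and the left inequality is strict for $j\ge2$.*

By Baker's theorem, (2) forces $k_j$ to be exponential in $K_{j-1}$. Kronecker's theorem supplies approximations that are good enough at every stage (Appendices B.2 and B.3).

**Example 1** (Seventeen players). *With $\eta_1=1/2$, $\eta_2=2/3$ and $b=0$, the ladder has $10^{11}<R<\infty$ for fourteen players, and $2^{10^{10}}<R<\infty$ for seventeen.*

## 4 CAN A COMMON RATE KEEP RECOVERY SHORT?

Commensurable rates rule out the tower, whatever the rational starting skills.

**Theorem 2** (Commensurable rates). *Fix a finite commensurable set of rational rates in $(0,1)$. Every instance of size $\ell$ with finite recovery time satisfies*

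$$R\ \le\ \ell\cdot N^{O(N)},\qquad N=n^4\log_2(2/\varepsilon).$$

*Hence permanent loss is decidable for these rates, and it is decidable in polynomial time when $n$ and $\varepsilon$ are fixed.*

Only polynomially many rounds can play a pair whose gap exceeds $\varepsilon$. All other rounds are automatically feasible and matter only through their practice counts. With a common base, the floor tests depend only on truncated differences of exponents, so an integer program describes a set of counts that work (Appendix B.5).

Exponential delays remain possible.

**Proposition 1** (Doubling with one rate). *Let $\eta\in(0,1)$, $q=1-\eta$, $m\ge2$ and $n=2m+3$. There are a team of $n$ players and a target, with common rate $\eta$ and all initial skills multiples of $1/8$, such that*

$$2^{m-1}\le R_{1/(2n)+\gamma}<\infty\qquad\text{for all }0\le\gamma<\frac{q^{2^{m-1}}}{8n}.$$

The teams in Proposition 1, and in Theorem 1 with $b=0$, have size $O(n^2)$ at tolerance $1/(2n)$. Together with Theorem 2, they classify all finite sets of rational rates.

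**Corollary 1** (Dichotomy). *Fix a nonempty finite set of rational rates in $(0,1)$, and let $H(\ell)$ be the largest finite recovery time among instances of size at most $\ell$. If the rates are commensurable, then $2^{\Omega(\sqrt\ell)}\le H(\ell)\le2^{\ell^{O(1)}}$. Otherwise $H(\ell)\ge\operatorname{tow}(\Omega(\sqrt\ell))$.*

Even a very short recovery can be hard to find.

**Theorem 3** (One pair, one rate, no deadline). *Fix a rational $\eta\in(0,1)$ as the rate of every pair.*

*(a) For some constant $c'>0$, it is NP-hard to distinguish instances with $R_\varepsilon=1$ from instances with $R_{\varepsilon+c'/n^3}=\infty$, where $\varepsilon=1/(2n)$. This holds even when each input number has $O(\log n)$ bits.*

*(b) If $1/(1-\eta)$ is an integer, deciding whether $R<\infty$ is NP-complete.*

PMP's catch-up check is one-sided: it may miss a recovery. Unless P = NP, part (a) shows that no polynomial-time replacement is exact for all starting skills, even with a single learning rate.

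## 5 EXACT TIES AND A LITTLE SLACK

The long recoveries depend on comparisons that are almost exact ties. This dependence cannot be avoided.

**Proposition 2** (Slack shortens recovery). *Let every rate be at least $\eta_0>0$, and let $0<\gamma<1-\varepsilon$. If $R_\varepsilon<\infty$, then*

$$R_{\varepsilon+\gamma}\ \le\ n^2\left\lceil\frac1{\eta_0}\ln\frac1{\gamma\eta_0}\right\rceil.$$

The exponent of the logarithm is optimal. Proposition 1 allows $\ln(1/\gamma)=\Theta(2^m)$ with $R\ge2^{m-1}$ and $n=O(m)$. So no bound of the form $\operatorname{poly}(n)\,(\ln(1/\gamma))^{a}$ with $a<1$ holds.

A tie also decides the question left open in PMP. Its Theorem 1(b) says that, under greedy play from a symmetric start with one rate, no position is lost when $\varepsilon n\ge2(1-\bar s)$. Greedy play fields a best lineup in every round. The open question is whether this survives pair-specific rates.

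**Proposition 3** (Pair-specific rates at the symmetric threshold). *Let all skills start at $\bar s<\theta<1$, let the rates be pair-specific in $(0,1)$, and let the team play greedily.*

*(a) If $\varepsilon n>2(1-\bar s)$, no position is permanently lost in any round.*

*(b) This can fail at equality. Take $n=3$, $\bar s=1/10$ and $\varepsilon=3/5$. Let players 1 and 2 learn at rate $1/2$ and player 3 at rate $7/8$. In round 1, player 3 has permanently lost both positions other than the opening one.*

## 6 CONCLUSION

With durable skills, no horizon of elementary size separates temporary from permanent lock-in on all instances, as soon as two rational rates are incommensurable. Commensurable rates admit an exponential horizon, and slack in the tolerance gives a polynomial one. A search over all feasible schedules up to a short horizon can therefore certify permanent loss, provided that it fails at a slightly larger tolerance.

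For incommensurable rates, we do not know whether permanent loss at an exactly given tolerance is decidable, or whether a tower is also an upper bound.

## SCOPE STATEMENT

The lower bounds use designed, unequal starting skills, including skills 0 and 1. They do not contradict PMP's measurements on nearly symmetric teams. Theorem 1 bounds the length of schedules; it does not bound the running time of every possible decision procedure.

## A RELATED WORK IN DETAIL

**Assignment with learning.** Caragiannis & Narang (2023) study repeated matchings whose values depend on past use. Song et al. (2026) study combinatorial actions whose shared components improve when played. Neither has a floor tied to the current optimum, so the recovery question does not arise there. PMP introduces the floor, the option set and the search over count matrices that we use in Theorem 2.

**Powers in two bases.** Karimov et al. (2025) decide existential Presburger arithmetic with two power predicates, and Nieuwveld (2026) studies related systems for Büchi arithmetic. We do not obtain decidability from this work, because lineups also impose linear relations on the exponents. Non-elementary reachability is known for Petri nets (Czerwiński et al., 2019). Their counters can both rise and fall, whereas practice counts only rise.

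**Borrowed techniques.** Encoding paths as assignments is classical (Hoffman & Markowitz, 1963). Each rung of the ladder has the bridge shape of Braess (1968). Lemma 4 is a version of the gap argument for sparse polynomials (Cucker et al., 1999). The formula network in Appendix C adapts the forbidden-pairs reduction of Gabow et al. (1976).

## B COMPLETE PROOFS

We use four published results.

**Kronecker's theorem.** If $p,q\in(0,1)$ and $\ln p/\ln q$ is irrational, then for every $k_0$ the numbers $q^{k'}p^{-k}$ with integers $k,k'\ge k_0$ are dense in $(0,\infty)$.

**Baker's theorem** (Matveev, 2000; see Karimov et al., 2025, Theorem 3). For positive rationals $p,q$ there is a constant $C_0$ such that, for all integers $k,k'$, the number $q^{k'}/(4p^k)-1$ is either zero or at least $(2\max\{1,|k|,|k'|\})^{-C_0}$ in absolute value.

**Rhin's bound** (Rhin, 1987), used only in Example 1. For integers $a,a'$ with $A=\max\{|a|,|a'|\}\ge2$, we have $|a\ln2-a'\ln3|\ge A^{-13.3}$.

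**Small integer solutions** (Schrijver, 1986, Theorem 17.1). If an integer system $Ax\le b$ in $d$ variables has an integer solution, it has one whose entries are at most $(d+1)\Theta$ in absolute value. Here $\Theta$ is the largest absolute value of a subdeterminant of $[A\ b]$.

### B.1 Proofs of Lemmas 1 and 2

When $M$ is played, any lineup $M'$ gains value only on $M\cap M'$, so it gains no more than $M$ does. Hence $P(M)-(1-\varepsilon)P(M')$ does not decrease. This proves Lemma 1.

For Lemma 2, call a pair *outside* if it is neither an arc nor of the form $(v,v)$. In a lineup with no outside pair, following the assignment from $\sigma$ traces a route. The remaining vertices are permuted among themselves, so acyclicity forces each to be fixed. The total gap of the lineup is the length of its route.

As long as no outside pair has been played, a lineup containing one has total gap at least 1. Since $G^*$ never increases, $1>\varepsilon n+G^*$, so such a lineup is neither feasible nor optimal. Induction on the round completes the proof. □

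### B.2 Proof of Lemma 3

The route $Y_1$ gives $G^*\le1/16$ at all times. So Lemma 2 applies, and a route is feasible exactly when its length is at most $1/2+2\alpha G^*$.

*The first route to cross bridge $j$ is $Z_j$.* Any other route through this bridge continues along $w_j\to u_{j+1}$. That arc can be reached only through the bridge, so it is also unplayed. The route then has length at least $1/2+\alpha/4$, which exceeds $1/2+\alpha/8\ge1/2+2\alpha G^*$.

The route $Z_{j+1}$ contains bridge $j$ and differs from $Z_j$. Hence the bridges are first crossed in order, in distinct rounds.

*The crossing test.* Consider a state in which bridge $j$ is unplayed, $X_j$ has been played $k$ times, and $Y_j$ has been played $k'$ times. Let $S$ be the current length of the spine up to $w_{j-1}$, and let $z$ be the current length of the outlet. Put $x=p^k/4$ and $y=q^{k'}/16$.

So far, only $X_j$ has used the arcs $w_{j-1}\to u_j\to o$, and only $Y_j$ has used the arcs $\sigma\to v_j\to\tau$. Therefore

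$$|X_j|=S+x+z,\qquad|Y_j|=y,\qquad|Z_j|=\tfrac12+S+\alpha(x+y).$$

Since $1-2\alpha=\varepsilon$, the inequality $|Z_j|\le\frac12+2\alpha\min\{|X_j|,|Y_j|\}$ is equivalent to

$$\frac S\alpha\ \le\ y-x\ \le\ 2z-\frac{\varepsilon S}\alpha.\tag{3}$$

Thus (3) is necessary for $Z_j$ to be feasible. It is also sufficient when $X_j$ or $Y_j$ is a shortest route.

At the first crossing, the outlet has been played at least $k_1+\dots+k_j$ times. Hence $2z\le p^{K_j}/4=x\,p^{K_{j-1}}$. Dividing (3) by $x$ gives (2). For $j\ge2$ we have $S>0$, which makes the left inequality strict. □

### B.3 Proof of Theorem 1

The ladder has $3m+3$ vertices, so $n=3m+2$. The outlet needs $O(b+1)$ bits, the other $O(n)$ arcs need $O(\log n)$ bits each, and all remaining skills are 0 or 1. This gives the size bound.

*Recovery is possible.* We cross the bridges one at a time. At the start of stage $j$, bridge $j$ and the routes $X_j,Y_j$ are unplayed. If $j\ge2$, the last route played was $Z_{j-1}$. Let $z_0\in(0,1/8]$ be the current length of the outlet.

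If $j\ge2$, first repeat $Z_{j-1}$, as Lemma 1 allows. Each repetition multiplies $S$ by $p$ and leaves the outlet unchanged. Stop at a value $S_0\le\alpha z_0/2$. If $j=1$, we already have $S_0=0$.

Now $|X_j|\le1/32+1/4+1/8<1/2$ and $|Y_j|<1/2$, so both routes stay feasible forever. Play $X_j$ for $k$ rounds and $Y_j$ for $k'$ rounds. Then $S=S_0p^k$ and $z=z_0p^k$. After division by $p^k$, condition (3) holds whenever

$$\frac{z_0}2\ <\ \frac{q^{k'}p^{-k}}{16}-\frac14\ <\ \frac{3z_0}2.$$

By Kronecker's theorem, this has solutions with $k$ and $k'$ arbitrarily large.

Every route other than $X_j,Y_j$ contains an arc of positive length that lies on neither of them:

- for $X_i$ with $i\ne j$, the arc $u_i\to o$;
- for $Y_i$ and $Z_i$ with $i\ne j$, the arc $v_i\to\tau$;
- for $Z_j$, bridge $j$.

The lengths of these arcs do not depend on $k,k'$. For large $k'$ they all exceed $|Y_j|$, so $X_j$ or $Y_j$ is a shortest route. Then $Z_j$ is feasible, and playing it ends the stage. Stage $m$ fields the target.

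*Recovery is slow.* Take any feasible schedule that fields the target. The left side of (2) implies $k_j\ge1$ and $k'_j\le k_j\ln p/\ln q$. In particular, $K_j\ge b+j$.

For $j\ge2$, the middle expression in (2) is nonzero. Baker's theorem therefore gives $(2k_j)^{-C}\le p^{K_{j-1}}$, with $C>0$ depending only on $p,q$. So for some constant $c\in(0,1]$,

$$k_j\ge\tfrac12\,2^{2cK_{j-1}}\qquad(j\ge2).$$

Choose an integer $m_0$ with $2^{cm_0}\ge2/c$; this also gives $cm_0\ge1$. Whenever $j\ge2$ and $K_{j-1}\ge m_0$,

$$cK_j\ \ge\ ck_j\ \ge\ 2^{cK_{j-1}}.\tag{4}$$

At least $k_m\ge ck_m$ rounds precede the first play of the target. For (a), iterate (4) from $cK_{m_0}\ge1$. For (b), iterate it from $cK_1\ge cb$. □

### B.4 Proof of Example 1

Here $p=1/2$ and $q=1/3$. Write $a_j=k_j-2$. Then (2) says

$$1\le2^{a_j}/3^{k'_j}\le1+2^{-K_{j-1}},$$

with a strict left inequality for $j\ge2$.

*Bridge 1.* We need $a_1\ge0$, so $K_1\ge2$.

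*Bridge 2.* The ratio lies in $(1,5/4]$. For $a\le4$, the smallest ratio $2^a/3^{k'}$ above 1 is $4/3$. So $a_2\ge5$ and $K_2\ge9$.

*Bridge 3.* The linear form $f(a,k')=a-k'\log_23$ must lie in $(0,.003)$. The vectors $(401,253)$ and $(84,53)$ have determinant 1, and $f$ takes the values $.00448\ldots$ and $-.00301\ldots$ on them. Write $(a_3,k'_3)=i(401,253)+i'(84,53)$ with integers $i,i'$.

- If $i\ge1$ and $i'\le0$, then $f>.004$.
- If $i\le0$ and $i'\ge0$, then $f\le0$.
- If $i\le0$ and $i'<0$, then $k'_3<0$.

Hence $i,i'\ge1$, so $a_3\ge485$ and $K_3\ge496$.

*Bridges 4 and 5.* We have $0<a_j\ln2-k'_j\ln3\le2^{-K_{j-1}}$, which forces $a_j\ge\max\{2,k'_j\}$. Rhin's bound gives $a_j\ge2^{K_{j-1}/13.3}$. Thus $k_4>2^{37}>10^{11}$ and $k_5>2^{2^{37}/13.3}>2^{10^{10}}$.

Taking $m=4$ and $m=5$ gives the two lower bounds. Finiteness follows from Theorem 1. □

### B.5 Proof of Theorem 2

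Call integer vectors $w,w'$ *$\Delta$-equivalent* if, for all $i,j$, the differences $w_i-w_j$ and $w'_i-w'_j$ are equal, or both at least $\Delta$, or both at most $-\Delta$.

**Lemma 4** (Signs of sparse sums). *Fix a rational $q=u/v\in(0,1)$ with positive integers $u,v$. For $r,B\ge1$ there is a positive integer $\Delta\le2^{O(r)}\log(2B)$ with the following property. If integers $C_0,\dots,C_r$ satisfy $\sum|C_i|\le B$, and $w,w'$ are $\Delta$-equivalent, then $\sum C_iq^{w_i}$ and $\sum C_iq^{w'_i}$ have the same sign (negative, zero or positive). If $u=1$, one can take $\Delta=O(\log(2B))$.*

*Proof.* Choose positive integers $A=O(1)$ and $\beta=O(\log(2B))$ with $q^A\le1/v$ and $Bq^\beta<1$. Define $W_0=0$ and $W_{j+1}=(A+1)W_j+\beta$, and set $\Delta=W_{r+1}$.

Equivalent vectors are ordered alike, so assume that both are nondecreasing. Let $j$ be the first index with $w_{j+1}-w_j\ge AW_j+\beta$, or $j=r$ if there is none. This index and all earlier consecutive differences are the same for $w'$. Moreover, $w_j-w_0\le W_j$.

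The head $\sum_{i\le j}C_iq^{w_i-w_0}$ is therefore the same for both vectors, and it is an integer multiple of $v^{-W_j}$. With the same normalization, either tail has absolute value at most $Bq^{AW_j+\beta}<v^{-W_j}$. If the head is nonzero, it determines both signs. Otherwise discard it and repeat with the remaining terms.

If $u=1$, take $\Delta=\beta$ and cut at the first consecutive difference that is at least $\beta$. After division by $q^{w_j}$, the head is an integer and the tail is less than 1 in absolute value. The same argument applies. □

By commensurability, the numbers $1-\eta$ generate a cyclic group of positive rationals. So $1-\eta_e=q^{a_e}$ for one rational $q\in(0,1)$ and positive integers $a_e=O(1)$. Take a feasible schedule whose last round fields the target.

*Few rounds are constrained.* Call a round *hard* if it is the last round or plays a pair whose gap exceeds $\varepsilon$. Call the other rounds *free*. Each pair is played $O(\log(2/\varepsilon))$ times with a gap above $\varepsilon$. So the number of hard rounds is $h=O(n^2\log(2/\varepsilon))$.

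Let $M_1,\dots,M_h$ be the permutation matrices of the hard rounds. Let $F_i$ be the sum of the free lineups after hard round $i-1$ and before hard round $i$; for $i=1$, start at round 0. The practice counts before hard round $i$ form the matrix

$$Q_i=\sum_{j\le i}F_j+\sum_{j<i}M_j.$$

A pair in the support of $F_i$ has gap at most $\varepsilon$ after its plays in $M_1,\dots,M_{i-1}$ alone, because every play at a larger gap is hard.

*Replacing the free rounds.* Keep the hard lineups, and choose nonnegative integer matrices $F'_i$ such that:

1. $F'_i$ vanishes outside the support of $F_i$;
2. all row sums and column sums of $F'_i$ are equal;
3. the vectors $(0,(a_eQ'_i(e))_e)$ and $(0,(a_eQ_i(e))_e)$ are $\Delta$-equivalent, where $Q'_i$ is formed from the $F'_j$.

By condition 2 and König's theorem on regular bipartite multigraphs, $F'_i$ is a sum of permutation matrices. Play these lineups before $M_i$. By condition 1 and the observation above, each has total gap at most $\varepsilon n$ and is feasible.

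Hard round $i$ is feasible exactly when $G(M_i)-\varepsilon n-(1-\varepsilon)G(M')\le0$ for all lineups $M'$. After we clear the denominators of the initial skills and of $\varepsilon$, each left side has the form

$$C_0+\sum_eC_e\,q^{a_eQ_i(e)},$$

with integer coefficients of total absolute value $2^{O(\ell)}$. Take $\Delta\le2^{O(n^2)}\ell$ from Lemma 4. Condition 3 preserves all these signs, so the new schedule is feasible and fields the target.

*A small replacement exists.* Conditions 1–3 form an integer linear system in $hn^2=O(N)$ variables. Its coefficients are $O(1)$, and its right sides are $O(\Delta+h)$ in absolute value. The original $F_i$ solve it.

Each subdeterminant of the augmented matrix uses the right-hand column at most once, so it is at most $N^{O(N)}(\Delta+h)$ in absolute value. The small-solution bound now gives a schedule of length $\ell\cdot N^{O(N)}$.

The bound is computable, so exhaustive search decides whether $R<\infty$. For fixed $n$ and $\varepsilon$ it is $O(\ell)$. Breadth-first search over the $O(\ell)^{n^2}$ count matrices, as in PMP's Theorem 3(a), then takes polynomial time. □

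### B.6 Proof of Proposition 1

Use the $2m+4$ vertices $\sigma=w_0$, $\tau$, $o$, $o'$, and $u_j,w_j$ for $1\le j\le m$. The arcs are as follows.

| Arc | Initial length |
|---|---|
| $w_{j-1}\to u_j$ | $1/4$ |
| $u_j\to w_j$ (bridge $j$) | $3/8$ |
| $w_j\to\tau$, $\ o\to\tau$, $\ o\to o'$ | $1/8$ each |
| $u_j\to o$, $\ o'\to\tau$ | $0$ |

The target is bridge $m$. The route $X_j$ follows the spine to $u_j$ and goes to $o$. It has two versions, one for each branch from $o$ to $\tau$. The route $Z_j$ follows the spine to $w_j$ and goes to $\tau$. There are no other routes.

Put $\varepsilon=1/(2n)$. Since $\gamma n<1/8$ and the shortest route starts at length $3/8$, Lemma 2 applies at tolerance $\varepsilon+\gamma$.

Let $S$ be the length of the spine up to $w_{j-1}$, let $x$ be the length of $w_{j-1}\to u_j$, and let $z$ be the length of the shorter branch. While bridge $j$ is unplayed, $|Z_j|=S+x+1/2$.

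*Recovery is possible at tolerance $\varepsilon$.* At stage $j$, repeat $Z_{j-1}$ until $S\le1/8$; for $j=1$ we have $S=0$. Both versions of $X_j$ now have length at most $1/2$. Play each of them $k$ times. This multiplies $S+x$ by $q^{2k}$ and $z$ by $q^k$.

For large $k$, we have $S+x\le(1-\varepsilon)z$, and $z$ is smaller than the length of every arc $w_i\to\tau$. Every route contains a branch or one of these arcs, so $G^*\ge z$. Hence $Z_j$ is feasible. Play it and continue to the next stage.

*Recovery is slow at tolerance $\varepsilon+\gamma$.* A feasible route has length at most $1/2+G^*+\gamma n$, which is less than both $G^*+5/8$ and 1. While bridge $j$ is unplayed, a route $X_i$ with $i>j$ is longer than the corresponding version of $X_1$ by at least $3/8+1/4$. A route $Z_i$ with $i>j$ has length at least $9/8$. So bridge $j$ is first crossed by $Z_j$, and the bridges are crossed in order.

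Suppose the target is first fielded in a round $t<2^{m-1}$. Let $k_j$ count the plays of $X_j$ before bridge $j$ is first crossed, and put $K_j=k_1+\dots+k_j$.

Consider the first crossing of a bridge $j\ge2$. The route $X_1$ gives $G^*\le S+z$, so feasibility implies $x\le z+\gamma n$. Here $x=q^{k_j}/4>2\gamma n$, so $x/2<z$. One branch has been played at least $K_j/2$ times, so $z\le q^{K_j/2}/8$. It follows that $k_j>K_j/2$, that is, $K_j\ge2K_{j-1}+1$.

Thus $K_m\ge2^{m-1}-1$. Counting also the play of $Z_1$ gives $t\ge2^{m-1}$, a contradiction. □

### B.7 Proof of Proposition 2

Let $\kappa=\lceil\eta_0^{-1}\ln(1/(\gamma\eta_0))\rceil$. After $\kappa$ plays, any gap is at most $\gamma\eta_0$. Take a feasible schedule whose last round fields the target. Delete each earlier round in which every pair fielded had already been played at least $\kappa$ times in the original schedule. At most $n^2\kappa$ rounds remain before the last, and round 0 remains.

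The first $\kappa$ plays of every pair survive. So at each retained round, the new skills satisfy $s_e-\gamma\eta_0\le s'_e\le s_e$. Round 0 is unchanged. In later rounds the new optimum $P'^*$ is at least $n\eta_0$, because the opening lineup has been practiced. For a retained lineup $M$,

$$P'(M)\ \ge\ (1-\varepsilon)P^*-\gamma n\eta_0\ \ge\ (1-\varepsilon-\gamma)P'^*.\qquad\square$$

### B.8 Proof of Proposition 3

*(a)* From round 1 on, the opening is the unique best lineup, so greedy play repeats it. From any round, keep repeating it until its total gap is at most $\varepsilon n-2(1-\bar s)$. Every exchange of two players then has total gap at most $\varepsilon n$ and is feasible. Lemma 1 lets us repeat it until the chosen pair qualifies.

*(b)* Label the positions so that the opening is the identity. Suppose player 3 has stayed at position 3 in all rounds before some round $t\ge1$. Then players 1 and 2 have always occupied positions 1 and 2, so $g_{11}=g_{22}$ and $g_{12}=g_{21}$.

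Let $g$ be the smaller of these two values, and let $h=g_{33}$. Then $g\ge.9\cdot2^{-t}$ and $h=.9\cdot8^{-t}$, so $g\ge4h>0$. Also $G^*\le2g+h$.

A lineup that moves player 3 uses two unplayed pairs and one pair from the block of players and positions 1 and 2. Its total gap is at least $1.8+g$. Since $\varepsilon n=1.8$, condition (1) would require $g\le.4(2g+h)$, that is, $g\le2h$. This is impossible, so by induction player 3 never moves. □

## C THE FULL HARDNESS CONSTRUCTION

We prove Theorem 3. For (a), take a 3-CNF formula with $m$ clauses, and put

$$q=1-\eta,\quad C=\frac q4,\quad a=\frac{\eta C}4,\quad L=\frac a2,\quad\lambda=\frac L{3m},\quad\xi=\frac{q\eta\lambda}m.$$

**The formula network.** Take junctions $o_0,\dots,o_m=\tau$. For literal $i$ of clause $j$, add a path $o_{j-1}\to u_{j,i}\to v_{j,i}\to o_j$ of three *ordinary* arcs, each of length $\lambda$. The middle one is the *literal arc*.

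Whenever literal $i$ of clause $j$ and literal $i'$ of a later clause $j'$ are complementary, add a *jump* $v_{j,i}\to u_{j',i'}$ of length $(3(j'-j)-1)q\lambda-\xi>0$. Let $D(t)$ be the distance from $o_0$ to $\tau$ in round $t$. Then $D(0)\le L$.

**Lemma C.1.** *Suppose round 0 plays a path from $o_0$ to $\tau$. Then $D(1)\le qL$. If the formula is satisfiable, some path without jumps gives $D(1)=qL$. Otherwise every path gives $D(1)\le qL-\xi$.*

*Proof.* Give $u_{j,i}$, $v_{j,i}$ and $o_j$ the potentials $(3j-2)q\lambda$, $(3j-1)q\lambda$ and $3jq\lambda$. The *reduced length* of an arc is its length in round 1 minus the increase in potential along it. It is 0 for a played ordinary arc and $\eta\lambda$ for an unplayed one. It is $-\xi$ for an unplayed jump and smaller for a played jump. A path from $o_0$ to $\tau$ has length $qL$ plus its reduced length.

The played path has reduced length at most 0, and at most $-\xi$ if it uses a jump. If it has no jump but chooses two complementary literals, the jump between them gives a path of reduced length $-\xi$. For an unsatisfiable formula, one of these two cases must occur.

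For a satisfiable formula, fix a satisfying assignment and play a path without jumps through one true literal of each clause. Any path with a jump also uses the literal arcs at both ends of that jump, and at least one of them is unplayed. Its reduced length is therefore at least $\eta\lambda-m\xi\ge0$. Paths without jumps also have nonnegative reduced length. □

**A deadline made from the floor.** Add vertices $\sigma,f,h,h'$ and the following arcs. In total $n=7m+4$, and we set $\varepsilon=1/(2n)$.

| Arc | Initial length |
|---|---|
| $\sigma\to f$ | $a$ |
| $\sigma\to h$, $\ f\to h$, $\ h'\to o_0$ | $0$ |
| $h\to o_0$ | $C$ |
| $h\to h'$ | $C/q$ |
| $f\to\tau$ (the target) | $\frac12+(1-\varepsilon)(C+qL)-qa$ |

The target's length lies in $(1/2,1)$, and all numbers have $O(\log n)$ bits. Let $\gamma=\xi/(4n)$, so that $\gamma\ge c'/n^3$ for a constant $c'>0$. The shortest route starts at length at most $C+L\le9/32$. Hence Lemma 2 applies at both tolerances $\varepsilon$ and $\varepsilon+\gamma$.

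The only route through the target is $\sigma,f,\tau$. Every other route uses one of the two branches from $h$ to $o_0$ and then crosses the formula network.

Let $a(t)$ be the length of $\sigma\to f$, and let $z(t)$ be the length of the shorter branch. Until the target is played, $G^*(t)=z(t)+D(t)$. The target route therefore exceeds the right side of (1), at tolerance $\varepsilon$, by

$$E(t)=a(t)-qa+(1-\varepsilon)\bigl(C-z(t)+qL-D(t)\bigr).$$

After any sequence of routes that avoid the target, the following bounds hold.

- In round 0, $E(0)\ge\eta a-\eta L=\eta L$.
- In round 1, we have $a(1)\ge qa$ and $z(1)\le C$. So $E(1)\ge(qL-D(1))/2$.
- By a round $t\ge2$, the branch $h\to o_0$ has been played at least once, or the other branch at least twice. So $z(t)\le qC$. Together with $D(t)\le qL$, this gives $E(t)\ge-a+\eta C/2=a$.

**Completeness.** Suppose the formula is satisfiable. In round 0, play $\sigma,f,h,h',o_0$ followed by the path from Lemma C.1. Its length is $a+1/4+L<1/2$, so it is feasible. Then $a(1)=qa$, $z(1)=C$ and $D(1)=qL$, so $E(1)=0$. Since $E(0)>0$, we get $R_\varepsilon=1$.

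**Soundness.** Suppose the formula is unsatisfiable. Lemma C.1 and the three bounds give $E(t)\ge\xi/2$ in every round. Raising the tolerance by $\gamma$ raises the right side of (1) by at most $\gamma n=\xi/4$. So the target is never feasible, and $R_{\varepsilon+\gamma}=\infty$. This proves (a).

**Membership in NP.** Let $q=1/v$ for an integer $v$. The certificate consists of the hard lineups $M_i$ and the small matrices $F'_i$ of Appendix B.5, written in binary. It has polynomial size.

The verifier checks that the last lineup contains the target and that each $F'_i$ has equal row and column sums. It also checks that every pair in the support of $F'_i$ has gap at most $\varepsilon$ after the earlier hard rounds alone. These checks certify the free rounds.

For hard round $i$, sort the exponents $0,(Q'_i(e))_e$. Shrink each consecutive difference larger than $\Delta$ to $\Delta$, keeping the exponent 0 fixed. By the case $u=1$ of Lemma 4, a value $\Delta=O(\ell)$ preserves every floor comparison. The new exponents are at most $n^2\Delta$, so the resulting gaps have polynomial bit length. One minimum-weight perfect matching computation then checks (1). Together with (a), this proves (b). □
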